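# Termination of the Active Reinforcement Learning Iteration Is Undecidable in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Active reinforcement learning ranks the actions of a Markov decision process (MDP) by how far their transition probabilities can move before the optimal policy changes. It estimates these distances with a Newton iteration that is known to converge on acyclic MDPs. We show that no comparable guarantee holds once cycles are allowed, however small the discount factor. For every fixed rational discount factor, it is undecidable whether the iteration terminates in exact arithmetic. This holds for MDPs with five states and a fixed number of actions, in which the tested action has three successors. When every action has at most two successors and the only cycle is one self-loop, termination is PSPACE-hard, and it is PSPACE-complete if the iterates are rounded to a number of bits given in unary.

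## 1. Introduction

An agent with an imperfect model of its environment has to choose which parts of the model to check. Epshteyn, Vogel and DeJong (2008) proposed checking first the actions to which the optimal policy is most sensitive. They measure sensitivity with a variant of Newton's method. Each step solves one MDP, linearizes the utility of its optimal policy, and moves to the model nearest the user's at which this linearization ties with that of the original policy.

Their analysis covers acyclic MDPs. There the iteration converges in finitely many steps (their Theorem 6.1), and logarithmically many steps suffice when every action has at most two successors (their Theorem 6.2). They leave open whether it can cycle or diverge on other MDPs. They also observe that a small discount factor makes utilities almost linear. One might therefore hope to extend the guarantees to MDPs that are almost acyclic or heavily discounted, or at least to recognize the instances on which the method terminates.

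In this work, we rule out these extensions. Fix any rational discount factor in $(0,1)$.

- **Three successors.** In exact arithmetic, termination is undecidable on five-state MDPs with one fixed transition graph (Theorem 6.2). The probability of ever revisiting a nonterminal state can be made as small as we like. Consequently, no computable function of the instance bounds the length of terminating runs.
- **Two successors.** If the only cycle is a self-loop, the iteration can follow the orbit of any Boolean circuit (Theorem 7.2). Termination is PSPACE-hard, terminating runs can be exponentially long, and both facts survive rounding to polynomially many bits.

Near-linearity does not help because a Newton step depends on the difference between two utilities, and is unchanged when that difference is rescaled. We build MDPs whose optimal utility almost coincides with one linear function, and we store a program in the small remainder.

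These results concern the iteration. They do not say that the sensitivity itself is hard to compute.

## 2. Related Work

The closest earlier results are the two convergence theorems just described. We know of no published lower bound for this iteration.

Policy iteration is also a form of Newton's method (Puterman & Brumelle, 1979). It can take exponentially many steps (Melekopoglou & Condon, 1994; Fearnley, 2010), even on deterministic MDPs (Zhong & Ye, 2026). Fearnley and Savani (2015) proved that predicting the behavior of Dantzig's switching rule is PSPACE-complete. However, policy iteration always terminates, and both Howard's and Dantzig's rules take polynomial time when the discount factor is fixed (Ye, 2011). Our lower bounds hold at every fixed rational discount factor.

Newton-type methods can cycle on stochastic games (van der Wal, 1978). Blum, Shub and Smale (1989) showed that the set of good starting points for Newton's method can be undecidable in their model of computation over the reals. Our inputs are rational, and undecidability is meant in Turing's sense.

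Piecewise affine maps of the plane can simulate Turing machines (Moore, 1990; Koiran et al., 1994), as can some learning dynamics (Andrade et al., 2022). The planar constructions do not apply directly here. Our steps are nonlinear maps from a narrow family, and the Bellman equation dictates which map is used where. We prescribe derivatives at finitely many points, and we simulate in such a way that the nonlinear errors have a finite sum.

We borrow several devices. Storing counters as prime exponents follows Minsky (1967) and Conway (1972). Lemma 6.1 uses the first step of Poincaré's normal form. Section 7 uses circuit iteration as in Fearnley and Savani (2015), and a recursive approximation of a parabola related to that of Yarotsky (2017).

## 3. Preliminaries

Our MDPs have rational data, state-dependent action sets, a discount factor $\alpha\in(0,1)$, and a single start state. The process ends at a terminal state $\bot$ of value zero, which we do not count as a cycle. The utility of a policy is its value at the start state.

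Fix a state/action pair $\hat s,\hat a$. Let $X$ list the probabilities of all but one of its successors, so that $X$ ranges over a simplex $\Delta$. Let $T_0\in\Delta$ be the user's estimate, and let $U^\pi(X)$ be the utility of policy $\pi$. The *sensitivity radius* is the Euclidean distance from $T_0$ to the set of $X$ at which the user's optimal policy fails to maximize utility.

Let $\Pi_X$ be the policy returned by an MDP solver. We assume that the solver is deterministic and returns a policy that is optimal at every state. Let $\hat U_X$ be the first-order Taylor polynomial of $U^{\Pi_X}$ at $X$. The *iteration* of Epshteyn et al. (2008, Section 4) is as follows.

1. Choose a starting point $X_0$. Their algorithm tries each vertex of $\Delta$.
2. Let $X_{i+1}$ be the point $X\in\Delta$ nearest $T_0$ that satisfies $\hat U_{X_i}(X)=\hat U_{T_0}(X)$.
3. If $\Pi_{X_{i+1}}=\Pi_{T_0}$, terminate and report $\|X_{i+1}-T_0\|$. Otherwise repeat step 2.

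In all the runs that we construct, step 2 is feasible and has a unique solution.

## 4. A Five-State MDP

In this section, we describe a family of MDPs whose optimal utility can be adjusted independently near finitely many points.

The states are the start state $\hat s$, three states $t_0,t_1,t_2$, and $\bot$. The only action at $\hat s$ is $\hat a$. It has reward zero and leads to $t_j$ with probability $x_j$. Put $X=(x_1,x_2)$ and $T_0=(\frac13,\frac13)$. We use the isometric coordinates

$$y=\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}(X-T_0).$$

The vertices $z^0,z^1,z^2$ of $\Delta$ then have first coordinates $-\frac7{15},\frac2{15},\frac5{15}$, and $y=\sum_jx_jz^j$. The disc $\mathbb D=\{\|y\|<\frac15\}$ lies in the interior of $\Delta$. We write $e=(1,0)$ and call the line $y_2=0$ the *axis*.

Fix a rational $\rho\in(0,1)$ and let $c=\rho\alpha^2/4$. We identify an action at $t_j$ with a line $L(v)=a+bv$, where $0<b<4c$. The action pays $a/\alpha$, returns to $\hat s$ with probability $b/\alpha^2<\rho$, and otherwise leads to $\bot$. The optimal utility is the unique solution of

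$$v=\sum_jx_j\max_{L\text{ at }t_j}L(v),\tag{1}$$

and the optimal actions are those that attain the maxima.

Our lines will be nearly tangent to the parabolas

$$f_j(v)=v+m(v)(z^j_1-v),\qquad m(v)=1-2c-cv.$$

Each has leading coefficient $c$. For $|v|\le\frac12$ we have $m(v)>0$ and $f_j'(v)=c(2+2v-z^j_1)\in(0,4c)$. If the maxima in (1) were replaced by the $f_j$, the equation would be solved by $v=y_1$.

An *anchor* is a rational point $p\in\Delta$ together with an interval $[p_1-h,p_1+h]$, where $0<h<\frac12$. The intervals of different anchors must be disjoint. A *piece* at $p$ consists of rational numbers $\bar v,\bar m$ and rational vectors $g,\beta$. It contributes one line at each $t_j$:

$$L_j(v)=v+\bar m\big[g\cdot(z^j-p)-(v-\bar v)(1+\beta\cdot(z^j-p))\big].$$

Solving $v=\sum_jx_jL_j(v)$ gives the utility of the policy that uses these three lines:

$$U(y)=\bar v+\frac{g\cdot(y-p)}{1+\beta\cdot(y-p)}.\tag{2}$$

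The piece is *admissible* if its three slopes lie in $(0,4c)$, if $|\bar v-p_1|<h/4$, and if

$$|L_j(v)-f_j(v)+c(v-p_1)^2|<ch^2/2\qquad\text{for all }j\text{ and all }|v|\le1.$$

Let $\kappa=c/m(p_1)$. The *reference piece* has $\bar v=p_1$, $\bar m=m(p_1)$, $g=e$ and $\beta=\kappa e$. Substitution gives $L_j(v)=f_j(v)-c(v-p_1)^2$, which is the tangent to $f_j$ at $p_1$. Hence every piece close enough to the reference piece is admissible.

In a completed MDP, each anchor either carries one admissible piece or is a *fork*. A fork carries two admissible pieces, marked $+$ and $-$. They share $\bar v$ and $\beta$, and they have $g=g^\pm e$ and $\bar m=m(p_1)/g^\pm$, where $g^+>g^->0$.

**Lemma 4.1.** *Each anchor $p$ has a neighborhood in $\Delta$, depending only on its own data, in which the optimal policy is unique and uses the piece at $p$ in all three states. At a fork, this holds whenever $y_1\ne p_1$, and the piece used is the one marked with the sign of $y_1-p_1$.*

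*Proof.* Suppose $|v-p_1|\le h/4$. A line of $p$ at $t_j$ exceeds $f_j(v)-9ch^2/16$. A line of another anchor, with half-width $h'$, is less than

$$f_j(v)-c(3h/4+h')^2+ch'^2/2<f_j(v)-9ch^2/16.$$

For $y$ near $p$ we have $|U(y)-p_1|<h/4$. So if $p$ has one piece, $U(y)$ solves (1) with unique maximizers.

At a fork,

$$L_j^+(v)-L_j^-(v)=(v-\bar v)(\bar m^--\bar m^+)(1+\beta\cdot(z^j-p)).$$

The second factor is positive. So is the third, because the slopes are less than 1. Finally, (2) shows that both numbers $U^\pm(y)-\bar v$ have the sign of $y_1-p_1$. So the utility of the piece with that sign solves (1), again with unique maximizers. □

We take these neighborhoods to have disjoint closures. The first anchors to be placed are the three vertices. The last is the origin, which carries its reference piece. Thus

$$\hat U_{T_0}(y)=y_1,$$

and the iteration terminates on entering the neighborhood of the origin, but not on entering that of any other anchor.

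Until the origin is placed, all intervals avoid zero. There is therefore always room for finitely many new anchors with distinct, small, nonzero first coordinates. We call an anchor *free* if it has no piece yet. By Lemma 4.1, later additions do not affect the behavior near anchors that already have pieces.

## 5. Sensitivity of a Newton Step

We now compute how a step depends on the current iterate. We then show that a chain of steps can have any prescribed nonzero rational derivative. Define

$$J(p,q)=I+\frac{q(p-2q)^T}{\|q\|^2},\qquad D(p,q)=-\det J(p,q)=1-\frac{p\cdot q}{\|q\|^2}.$$

**Lemma 5.1.** *Let $p$ be a free anchor and let $q\in\mathbb D\setminus\{0\}$ be rational. Let $\gamma=(\Lambda,q_2)$ and $\beta$ be rational, with $|\Lambda|$ sufficiently large and $\beta$ sufficiently close to $\kappa e$. These two thresholds do not depend on $q$. Then $p$ has an admissible piece whose step map $\mathcal N$ is analytic near $p$ and satisfies*

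$$\mathcal N(p)=q,\qquad \mathcal N'(p)=-J(p,q)S,\qquad S=\gamma\beta^T+\beta\gamma^T.$$

*In particular, $\det\mathcal N'(p)=D(p,q)(\gamma_1\beta_2-\gamma_2\beta_1)^2$.*

*Proof.* Put $\epsilon=1/(\Lambda-q_1)$ and take

$$g=\epsilon\gamma=e+\epsilon q,\qquad \bar v=p_1+\epsilon\,q\cdot(p-q),\qquad \bar m=m(p_1).$$

This piece approaches the reference piece, uniformly in $q$, as $|\Lambda|\to\infty$ and $\beta\to\kappa e$. Write $d=y-p$. By (2),

$$\phi(y):=\frac{U(y)-y_1}{\epsilon}=q\cdot(y-q)-\frac{(\gamma\cdot d)(\beta\cdot d)}{1+\beta\cdot d}.\tag{3}$$

Without the constraint of lying in $\Delta$, step 2 returns

$$\mathcal N(y)=\frac{\nabla\phi(y)\cdot y-\phi(y)}{\|\nabla\phi(y)\|^2}\,\nabla\phi(y).\tag{4}$$

At $p$ we have $\nabla\phi=q$, and the numerator is $\|q\|^2$. So $\mathcal N(p)=q$, and the simplex constraint is inactive nearby.

If a small displacement of $y$ changes the gradient by $n$, then to first order it changes the numerator by $p\cdot n$, and $\mathcal N$ by $J(p,q)n$. The Hessian of $\phi$ at $p$ is $-S$, and $\det S=-(\gamma_1\beta_2-\gamma_2\beta_1)^2$. □

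We say that this piece *aims* $p$ at $q$. We will use three choices of its parameters.

- **(a)** If $q$ is on the axis and $r$ is rational, we can make $S=P(x,r):=\begin{pmatrix}x&r\\r&0\end{pmatrix}$ for every rational $x$ of large enough modulus. Take $\Lambda=x/(2\kappa)$ and $\beta=(\kappa,r/\Lambda)$.
- **(b)** If $q$ is off the axis, we can make $S$ diagonal and invertible. Take $\beta=(\kappa,-\kappa q_2/\Lambda)$.
- **(c)** If $q$ is on the axis, $q_1\ne p_1$ and $\beta=\kappa e$, then $\phi$ depends only on $y_1$. The step sends $p+d$ exactly to a point $q+\tau e$, where $\tau=Cd_1+O(d_1^2)$ and $C\ne0$.

**Lemma 5.2.** *Let $p\in\mathbb D$ be a free anchor, $q\in\mathbb D\setminus\{0\}$ a rational point, and $A$ a nonzero rational $2\times2$ matrix. We can give $p$ a piece and add finitely many anchors with pieces so that, for small $d$, the iteration carries $p+d$ to $q+F(d)$, where $F$ is analytic and $F(d)=Ad+O(\|d\|^2)$.*

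*Proof.* Suppose first that $A$ is invertible.

*The route.* For a small rational $\delta>0$ and $i=0,1,2,3$, put

$$a^i=10^i\delta(2,0),\qquad b^i=10^i\delta(-3,0),\qquad c^i=10^i\delta(1,2).$$

Put also $a^4=\delta(4,0)$. We aim each point at the next along the route

$$p,\ \ \delta(5,5),\ \ \delta(\theta,-\theta),\ \ a^0,b^0,c^0,\ \dots,\ a^3,b^3,c^3,\ \ a^4,\ \ q,$$

where $\theta\in(1,3)\setminus\{2\}$. The new first coordinates are distinct. Fix $\delta$ so small that there is room for the new anchors and $D\ne0$ on every step.

The second step has $D=1$ and the third has $D=1-\theta/2$. No other value of $D$ depends on $\theta$. Every class of nonzero rationals modulo squares meets $(-\frac12,\frac12)$. So we can choose $\theta$ to make the product of $D$ over all steps equal to $\det A$ times a nonzero rational square. Give the first three steps and the last step invertible derivatives, using (a) or (b).

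*One block.* Consider the three steps from $a^i$ to $a^{i+1}$. Use $P(x,r)$ with $r\neq0$ at $a^i$, a fixed invertible diagonal $S$ at $b^i$, and $P(x',1)$ at $c^i$. We have

$$J(a^i,b^i)=\begin{pmatrix}-5/3&0\\0&1\end{pmatrix},\qquad J(b^i,c^i)=\begin{pmatrix}0&-4/5\\-2&-3/5\end{pmatrix}.$$

Hence $G=J(b^i,c^i)\,S\,J(a^i,b^i)$ has $G_{11}=0$ and $G_{12}G_{21}\ne0$. The derivative of the block is $-J(c^i,a^{i+1})$ times

$$P(x',1)\,G\,P(x,r)=\begin{pmatrix}G_{12}rx'+G_{21}x+G_{22}r&G_{21}r\\G_{12}r&0\end{pmatrix}.$$

For fixed $r$, the upper left entry takes any rational value with $|x|$ and $|x'|$ both as large as (a) requires. The matrix $J(c^i,a^{i+1})$ is invertible and upper triangular. So there is a fixed rational $k_i\ne0$ such that the derivative of the block can be any nonzero rational multiple of any matrix

$$K_i(u)=\begin{pmatrix}u&k_i\\1&0\end{pmatrix},\qquad u\in\mathbb Q.$$

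*Four blocks.* Let $H$ be the derivative that the four blocks must have together for the whole route to have derivative $A$. By the determinant formula of Lemma 5.1 and the choice of $\theta$, we have $\det H=\sigma^2k_0k_1k_2k_3$ for some rational $\sigma\ne0$.

The matrix $H'=\sigma^{-1}HK_0(u_0)^{-1}$ has determinant $-k_1k_2k_3$. Its lower right entry is $(H_{21}-u_0H_{22}/k_0)/\sigma$, and we choose $u_0$ to make this nonzero. Now

$$K_3(u_3)K_2(u_2)K_1(u_1)=\begin{pmatrix}*&k_1(u_3u_2+k_3)\\u_2u_1+k_2&k_1u_2\end{pmatrix}.$$

Matching the lower right entry with that of $H'$ determines $u_2\ne0$. Matching the off-diagonal entries determines $u_1$ and $u_3$. The remaining entries agree because the determinants do. This settles the invertible case.

A matrix of rank one can be written as $A_2(Cee^T)A_1$ with $A_1,A_2$ rational and invertible. We realize it by placing a step of type (c) between two routes. □

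We call this construction a *link* with derivative $A$. Links also let us branch.

**Lemma 5.3.** *Let $p\in\mathbb D$ be a free anchor, $q^+,q^-\in\mathbb D\setminus\{0\}$ rational points, and $\psi$ a nonzero rational linear form. We can extend the construction so that the following holds for small $d$. When a certain function $\psi(d)+O(\|d\|^2)$ has sign $\pm$, the iteration carries $p+d$ to $q^\pm+F^\pm(d)$, where $F^\pm$ is analytic and $F^\pm(d)=d+O(\|d\|^2)$.*

*Proof.* Take new anchors $o=(\delta,0)$, $o^+=o/2$ and $o^-=3o/2$, with $\delta>0$. Aim two pieces at $o$ towards $o^+$ and $o^-$, using

$$\epsilon^+=4\omega/\delta^2,\qquad \epsilon^-=-4\omega/(3\delta^2)$$

and a common $\beta$ near $\kappa e$ with $\beta_2\ne0$. Both pieces have $\bar v=\delta+\omega$, and $g^\pm=1\pm2\omega/\delta$. Reset $\bar m^\pm=m(\delta)/g^\pm$, which does not affect (2). For small $\omega>0$ this is a fork, and both step derivatives are invertible.

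Link $p$ to $o$ with an invertible derivative whose first row is $\psi$. Then link each $o^\pm$ to $q^\pm$ with the inverse of the derivative accumulated from $p$ to $o^\pm$. Lemma 4.1 gives the claim. □

## 6. Convergence and Undecidability

We regard the displacement $d=(\xi,\eta)$ from the current anchor as a pair of registers. Section 5 provides linear assignments and sign tests, each with a quadratic error. To control these errors over an unbounded run, we store a growing integer $n$ as $\eta\approx4^{-n}$. To read $n$, we create a term of order $\eta^2$ and count how long it takes to amplify it to the size of $\eta$.

Say that $(\xi,\eta)$ *encodes $n$ with error $E$* if $\eta>0$, $|\xi|\le\eta$ and $|\ln(4^n\eta)|\le E$.

**Lemma 6.1.** *Let $\ell\ge1$ and $k\ge0$ be integers. Let $p\in\mathbb D$ be a free anchor, and let $q^{\rm yes},q^{\rm no}\in\mathbb D\setminus\{0\}$ be anchors. We can extend the construction so that the following holds for some constants $n_0$ and $C$. Suppose $d$ encodes $n\ge n_0$ with error $E\le\frac12$. Then the iteration carries $p+d$ to $q^{\rm yes}+d'$ if $\ell$ divides $n$, and to $q^{\rm no}+d'$ otherwise, where $d'$ encodes $n+k\lceil n/\ell\rceil$ with error $E+Cn4^{-n}$.*

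*Proof.* Put $\mu=2^{-k}$ and $\lambda=-2^\ell\mu$.

*The loop.* At a new anchor $o$, branch on $\xi-\eta$. Link the negative outcome back to $o$ with derivative $\operatorname{diag}(\lambda,\mu)$. The positive outcome leaves the loop.

One round of the loop is an analytic map. Let $a$ be the coefficient of $\eta^2$ in its first component. Since $\lambda<0$, we may define

$$\zeta=\xi-\frac{a}{\mu^2-\lambda}\,\eta^2.$$

This substitution removes the $\eta^2$ term, so one round acts by

$$\zeta'=\lambda\zeta+O(\zeta^2+|\zeta\eta|+|\eta|^3),\qquad\eta'=\mu\eta+O(\zeta^2+\eta^2).\tag{5}$$

*The entrance.* Take new anchors $o^1,o^2,o^3$ on the axis. Aim $o^1$ at $o^2$ by (c), so that iterates arrive at points $o^2+\tau e$. Aim $o^2$ at $o^3$ with $\gamma=(\Lambda,0)$ and $\beta_1\beta_2\ne0$. This step has an invertible derivative. Link $o^3$ to $o$ with an invertible derivative, chosen so that the derivative from $o^2$ to $o$ sends $e$ to $(0,1)$. The loop is then entered with

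$$\eta_0=\tau+O(\tau^2),\qquad\zeta_0=\chi\tau^2+O(\tau^3)$$

for some rational $\chi$.

We can arrange that $\chi\ne0$. Replace $(\gamma,\beta)$ at $o^2$ by $(\gamma/\nu,\nu\beta)$, with $\nu$ rational and close to 1. This preserves admissibility and the derivative of the step. It changes (3) by

$$(\nu-1)(\gamma\cdot d)(\beta\cdot d)^2+O(\|d\|^4).$$

Write $J=J(o^2,o^3)$. By (4), the image of $o^2+\tau e$ changes by

$$(\nu-1)\tau^2\beta_1\,J(\beta_1\gamma+2\Lambda\beta)+O(\tau^3).$$

The derivative of that image with respect to $\tau$ at zero is $-J(\beta_1\gamma+\Lambda\beta)$. The vectors $J(\beta_1\gamma+2\Lambda\beta)$ and $J(\beta_1\gamma+\Lambda\beta)$ are independent, because $\gamma$ and $\beta$ are independent and $J$ is invertible. The derivative of the link sends the second to a multiple of $(0,1)$, so it sends the first to a vector with nonzero first coordinate. Thus $\chi$ is a nonconstant affine function of $\nu$. Fix $\nu$ with $\chi\ne0$.

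Choose $j_0\in\{0,1\}$ and a rational $s>0$ with

$$(-2^\ell)^{j_0}\chi s=2.$$

Link $p$ to $o^1$ so that an input $(\xi_{\rm in},\eta_{\rm in})$ with $|\xi_{\rm in}|\le\eta_{\rm in}$ gives $\tau=s\eta_{\rm in}+O(\eta_{\rm in}^2)$.

*The exit.* After the loop, branch on $\xi-4\eta$. Link the negative outcome to $q^{\rm yes}$ and the positive outcome to $q^{\rm no}$, both with derivative $\operatorname{diag}(0,1/(s\mu^{j_0}))$.

*The analysis.* Let $r_j=\zeta_j/\eta_j$ after $j$ rounds. Both $\eta_0$ and $|r_0|$ are $\Theta(4^{-n})$. Suppose that

$$0<\eta_j\le2\eta_0,\qquad |r_0|/2\le|r_j|\le4^{\ell+1}.\tag{6}$$

Then (5) multiplies $\eta_j$ by $\mu$ with relative error $O(\eta_j)$. It multiplies $r_j$ by $-2^\ell$ with relative error $O(\eta_j+\eta_j^2/|r_j|)$. Both errors are $O(4^{-n})$.

For large $n$, induction on $j\le j_0+2\lceil n/\ell\rceil$ now gives

$$\eta_j=\mu^js\,\eta_{\rm in}\big(1+O(n4^{-n})\big),\qquad r_j=2(-2^\ell)^{j-j_0}\eta_{\rm in}\big(1+O(n4^{-n})\big).$$

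Indeed, there are $O(n)$ rounds, and in this range the two estimates imply (6).

The two branches test the signs of $r_j-1+O(\eta_j)$ and $r_j-4+O(\eta_j)$. If $j-j_0$ is odd, then $r_j<0$ and the loop continues. If $j=j_0+2i$, then for large $n$ the number $r_j$ is within a factor $1.7$ of $2\cdot4^{\ell i-n}$, because $\exp(\frac12)<1.7$. There are three cases.

- If $\ell i<n$, then $r_j\le0.85$ and the loop continues.
- If $\ell i=n$, then $1.1\le r_j\le3.4$ and the run exits to $q^{\rm yes}$.
- If $\ell i>n$, then $r_j\ge4.7$ and the run exits to $q^{\rm no}$.

So the exit occurs at $i=\lceil n/\ell\rceil$ and leads to the correct anchor. The output has $\eta=4^{-ki}\eta_{\rm in}(1+O(n4^{-n}))$ and $\xi=O(\eta^2)$, as required. □

We call this construction an $(\ell,k)$-*module*.

We use the following theorem of Minsky (1967). There is a fixed two-counter machine $\mathcal M$ for which it is undecidable, given $a\in\mathbb N$, whether $\mathcal M$ halts from the counter values $(a,0)$. Each nonhalting instruction either increments a counter, or tests a counter for zero, decrements it if it is positive, and branches on the outcome.

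**Theorem 6.2.** *Fix rational $\alpha,\rho\in(0,1)$. There is a computable sequence of five-state MDPs $M_a$, with discount factor $\alpha$ and with the same actions and transition graph, in which $\hat s,\hat a$ has three successors. Under every policy, the probability of revisiting a nonterminal state is less than $\rho$. In exact arithmetic:*

1. *If $\mathcal M$ halts from $(a,0)$, the iteration on $M_a$ terminates from each vertex of $\Delta$.*
2. *Otherwise, from each vertex, it runs forever and its iterates do not converge.*

*Hence termination is undecidable, and no computable function of the MDP bounds the length of terminating runs. Termination is also undecidable for the single MDP $M_0$ if a rational starting point is the input.*

*Proof.* Create one anchor in $\mathbb D$ for each instruction of $\mathcal M$. Represent the counter values $(a,b)$ by any integer $n=2^a3^b5^t$. Let $P\in\{2,3\}$ be the prime of the counter on which an instruction acts.

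- An increment is a $(1,P-1)$-module. It replaces $n$ by $Pn$.
- A test begins with a $(P,0)$-module, which preserves $n$. If $P$ divides $n$, a $(P,5-P)$-module follows and produces $5n/P$. Otherwise a $(1,4)$-module follows and produces $5n$.

In each case the last module exits to the anchor of the appropriate next instruction. Now place the anchor at the origin. Aim each halting anchor at a nonzero rational point in the interior of the origin's neighborhood.

There are finitely many modules, so we may use common constants $n_0$ and $C$. Every instruction increases $n$, and each value of $n$ enters at most two modules. Increase $n_0$ until

$$2C\sum_{n\ge n_0}n4^{-n}\le\tfrac12.$$

Increase it further, if necessary, so that the step from a halting anchor lands in the origin's neighborhood whenever the displacement encodes some $n\ge n_0$ with error $\frac12$.

Fix $t$ with $5^t\ge n_0$. Let $p$ be the anchor of the first instruction, and put

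$$y^a=p+\big(0,\,4^{-2^a5^t}\big).$$

By induction, a run from $y^a$ never has encoding error above $\frac12$, so it follows $\mathcal M$. If $\mathcal M$ halts, the run enters the origin's neighborhood and terminates. Otherwise it stays in the neighborhoods of the other anchors and changes neighborhood at every step. These finitely many neighborhoods have disjoint closures, so the run neither terminates nor converges.

The anchors and pieces built so far form a fixed finite object that does not depend on $a$. We obtain $M_a$ by aiming the three vertices at $y^a$. By the uniformity in Lemma 5.1, their parameters $\Lambda$ and $\beta$ can be fixed in advance, so $M_a$ is computable from $a$. The first step from any vertex lands exactly on $y^a$.

For the last claim, note that the run from $y^a$ never uses a vertex piece. It is therefore the same in $M_0$ as in $M_a$. □

## 7. Two Successors and Finite Precision

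Theorem 6.2 needs three successors and unbounded precision. In this section, we consider actions with at most two successors, the case in which the acyclic guarantee is logarithmic. We add just one self-loop.

The state $\hat s$ now has a single action, with reward $-1$. It leads to $\bot$ with probability $w$ and stays at $\hat s$ otherwise. The user's estimate is $w=\frac14$. The value of $\hat s$ is $-1/u(w)$, where

$$u(w)=1-\alpha+\alpha w=\alpha(w-w_*),\qquad w_*=-(1-\alpha)/\alpha.$$

A *program* is a list of functions $\Psi_1,\dots,\Psi_G$ of $w$, with rational coefficients. Each $\Psi_i$ is a maximum of finitely many *terms*. A term is either an affine function, called a *leaf*, or has the form

$$\ell+\lambda\Psi_j+(1-\lambda)\Psi_{j'},\qquad j,j'<i,\quad0\le\lambda\le1,$$

where the *offset* $\ell$ is affine. The *excess* $E$ of the program is the sum of $\max(\ell(w_*),0)$ over all offsets.

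**Lemma 7.1.** *Suppose every leaf $\ell$ satisfies $\ell(w_*)+E\le w_*^2$. Then we can construct in polynomial time an MDP in which every action has at most two successors, the only cycle is the loop at $\hat s$, and the optimal utility is a positive constant times*

$$w+\alpha\,\frac{\Psi_G(w)-w^2}{u(w)}.\tag{7}$$

*Proof.* Let $E_i$ be the part of the excess that comes from functions after $\Psi_i$. Put $H_i=(1-\alpha)w+\alpha(\Psi_i+E_i)$. Then $H_G/u$ equals (7).

The $H_i$ form a program with the same weights $\lambda$. A leaf $\ell$ becomes $(1-\alpha)w+\alpha(\ell+E_i)$. An offset $\ell$ becomes $\alpha(\ell+E_i-\lambda E_j-(1-\lambda)E_{j'})$. Both are nonpositive at $w_*$. For leaves this follows from the hypothesis and $(1-\alpha)w_*=-\alpha w_*^2$. For offsets it follows from $E_j,E_{j'}\ge E_i+\ell(w_*)$. So each new leaf or offset, divided by $u$, has the form $b-a/u$ with $a\ge0$.

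Let $\sigma=\alpha^2/(1+\max a)$. Create a state $i$ for each $H_i$, with one action for each term. The action pays $\sigma^ib$. Two steps later, it reaches $\hat s$, $j$ and $j'$ with respective probabilities

$$\sigma^ia/\alpha^2,\qquad\sigma^{i-j}\lambda/\alpha^2,\qquad\sigma^{i-j'}(1-\lambda)/\alpha^2,$$

and $\bot$ otherwise. For a leaf, the outcomes $j$ and $j'$ are omitted. The displayed probabilities sum to at most 1. The four outcomes can be produced by two successive binary random choices, through intermediate states with reward zero.

By induction, state $i$ has optimal value $\sigma^iH_i/u$. We take $G$ as the start state. □

For $\theta,\theta'\in[0,1]$, define

$$\tau_\theta(w)=w^2-(w-\theta)^2,\qquad p_{\theta,\theta'}(w)=u(\theta)(w-\theta')+\alpha(\theta-\theta')(w-\theta).$$

These are the tangents at $\theta$ to $w^2$ and to $u(w)(w-\theta')$.

Suppose that $\Psi_G=\tau_{1/4}$ near $\frac14$, and that $\Psi_G=\tau_\theta+\epsilon p_{\theta,\theta'}$ near $\theta$, with $\epsilon>0$. The tangents to (7) at these two points are $w$ and $w+\alpha\epsilon(w-\theta')$. Therefore *the iteration sends $\theta$ exactly to $\theta'$.*

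Ties between policies do not affect this conclusion. At an interior point, the utility of any optimal policy touches the optimal utility from below, so it has the same tangent. At the endpoints, the maximizing term of $\Psi_G$ will always be a unique leaf, which determines the utility function.

For example, take the one-function program

$$\Psi_1=\max(\tau_{1/4},\ \tau_0+\epsilon p_{0,1},\ \tau_1+\epsilon p_{1,0}).$$

For small $\epsilon>0$, the iteration alternates between $0$ and $1$ forever. The next theorem does the same with exponentially many points.

**Theorem 7.2.** *Fix a rational $\alpha\in(0,1)$. Consider MDPs in which every action has at most two successors and the only cycle is one self-loop. For the iteration started at a vertex:*

1. *Deciding termination is PSPACE-hard.*
2. *There are instances of size polynomial in $N$ on which it terminates after $2^N+1$ steps.*
3. *Suppose the solver runs in polynomial time and each iterate is rounded to $b$ binary places, with $b$ given in unary. Then deciding termination is PSPACE-complete, and part 2 holds for all $b\ge N+3$.*

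*Proof.* For $0\le s\le N$, divide $[\frac12,\frac34]$ into $2^s$ cells of length $h_s=2^{-s}/4$. Let $X_s$ be the set of their endpoints and $Y_s$ the set of their midpoints.

Suppose we are given a point $\theta_0\in Y_N$ and a Boolean circuit computing a map $F:Y_N\to Y_N\cup\{\frac14\}$. We construct in polynomial time an MDP whose iteration sends both vertices to $\theta_0$, and sends each $\theta\in Y_N$ to $F(\theta)$.

*The tangents.* Put $e_s=\sum_{r=s}^{N-1}(h_r/4)^2\le\frac1{192}$ and

$$A_s=e_s+\max_{\theta\in X_s}\tau_\theta,\qquad B_s=e_s+\max_{\theta\in Y_s}\tau_\theta.$$

Then

$$A_{s+1}=\max(A_s,B_s)-(h_s/4)^2,\qquad B_{s+1}=(A_s+B_s)/2.$$

The first identity holds because $X_{s+1}=X_s\cup Y_s$. For the second, the points of $X_s$ and $Y_s$ nearest $w$ are $h_s/2$ apart, and their midpoint is the point of $Y_{s+1}$ nearest $w$. The average of their tangents is the tangent at that midpoint minus $(h_s/4)^2$.

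So a program of length $O(N)$ with zero excess computes

$$R:=B_N=2^{-N}B_0+\sum_{s<N}2^{s-N}A_s,$$

and $R=\tau_\theta$ near each $\theta\in Y_N$.

*Reading the iterate.* Each $A_s$ with $s<N$ is a maximum of two terms, which cross exactly at the points of $Y_s$. Let the bit $g_s(w)$ record whether the second term is larger. For $\theta\in Y_N$, the bits $g_0(\theta),\dots,g_{N-1}(\theta)$ are the Gray code of the position of $\theta$. At such a point the two terms differ by at least $h_N^2$.

Make a copy of $A_s$ with $\pm\delta2^{N-s}$ added to its second term, where $0<\delta2^N<h_N^2$. Repeat the averaging that produces $R$, using this copy in place of $A_s$ and keeping the other $A_r$ unchanged. The result equals $R\pm\delta g_s$ near $Y_N$.

*Computing with the bits.* Say that a function $f$ is *carried at scale $\epsilon$* if some function of the program equals $R+\epsilon f$ near $Y_N$. Both $g_s$ and $1-g_s$ can be carried at scale $\delta$. We can extend the program in four ways.

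- Averaging with $R$ halves the scale.
- At a common scale, a maximum carries $\max(f,f')$.
- At a common scale, an average carries $f+f'$ at half that scale.
- An offset adds any affine function to $f$.

For bits $g,g'$ and $w\in[0,1]$, we have

$$g\vee g'=\max(g,g'),\qquad g\wedge g'=\max(g+g'-1,0),\qquad gw=\max(g+w-1,0).$$

By De Morgan's laws, any Boolean circuit can be rewritten, at most doubling its size, with negations only at its inputs. So we can carry every output bit $g$ of a circuit in the $g_s$, and also the product $gw$.

The two coefficients of $p_{\theta,F(\theta)}$ are computable in polynomial time from the Gray code of $\theta$. They are bounded and have a common denominator $M$ of polynomial bit length. For a suitable integer $K$, we can therefore write

$$Mp_{\theta,F(\theta)}(w)=-K(1+w)+\sum_i2^i(b_i+b_i'w),$$

where the bits $b_i,b_i'$ are the outputs of a circuit of polynomial size. Polynomially many of the operations above then produce a function $\Psi$ with

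$$\Psi=\tau_\theta+\epsilon p_{\theta,F(\theta)}\quad\text{near each }\theta\in Y_N,$$

for some $\epsilon>0$. We end the program with

$$\Psi_G=\max(\Psi,\ \tau_{1/4},\ \tau_0+\delta p_{0,\theta_0},\ \tau_1+\delta p_{1,\theta_0}).$$

*Choosing the scale.* Every perturbation that we added to a leaf or an offset is $\delta$ times an affine function of polynomial bit length. Choose $\delta$, also of polynomial bit length, so that the suprema of their absolute values on $[w_*,1]$ sum to less than $\min(h_N^2,w_*^2)$. Note that $h_N^2\le\frac1{64}$ for $N\ge1$.

Without the perturbations, the excess is zero. Each leaf is then one of $\tau_0,\tau_{1/4},\tau_1$, or is $\tau_\theta+e_0$ with $\theta\ge\frac12$. At $w_*$, leaves of the first kind lie at least $w_*^2$ below $w_*^2$, and leaves of the second kind lie at least $\frac14-\frac1{192}$ below it. Hence Lemma 7.1 applies to the perturbed program.

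Without the perturbations we also have $\Psi=R$. At each point of $Y_N\cup\{0,\frac14,1\}$, the intended term of $\Psi_G$ then exceeds the other three by at least $\frac1{16}$. Maxima and averages do not amplify perturbations, so the intended term remains the unique maximizer.

*The run.* From either vertex, the iterates are $\theta_0,F(\theta_0),F^2(\theta_0),\dots$. The action at the start state differs from that of $\Pi_{T_0}$ until the orbit reaches $\frac14$. At that point the model is the user's model, and the iteration terminates.

For part 1, identify $Y_N$ with the configurations of a polynomial-space Turing machine. Let $F$ be its transition map, with accepting configurations sent to $\frac14$ and rejecting or invalid ones sent to themselves. For part 2, let $F$ visit all of $Y_N$ in order and then move to $\frac14$.

Every iterate is a multiple of $2^{-N-3}$, so rounding to $b\ge N+3$ places changes neither run. Finally, a rounded run has at most $2^b+1$ possible iterates, and each step takes polynomial time. A simulation with a step counter therefore decides termination in polynomial space. This proves part 3. □

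## 8. Conclusions

We have shown that acyclicity cannot be relaxed in the convergence theory of active reinforcement learning by requiring a small discount factor, rare returns, or a single loop. One self-loop replaces the logarithmic bound for two successors by exponential running time and PSPACE-hardness. With three successors and exact arithmetic, termination is undecidable on five states, so no computable condition can characterize the MDPs on which the iteration terminates.

Our instances are adversarial and depend on the discount factor. They do not contradict the good behavior reported in experiments, and they say nothing about a fixed MDP whose discount factor tends to zero. We have not determined whether termination in exact arithmetic is decidable when the tested action has two successors.

## References

Andrade, G. P., Frongillo, R., & Piliouras, G. (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

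Blum, L., Shub, M., & Smale, S. (1989). On a theory of computation and complexity over the real numbers. *Bulletin of the American Mathematical Society*, *21*, 1–46.

Conway, J. H. (1972). Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder.

Epshteyn, A., Vogel, A., & DeJong, G. (2008). Active reinforcement learning. *ICML*.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. *ICALP*.

Fearnley, J., & Savani, R. (2015). The complexity of the simplex method. *STOC*.

Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, *132*, 113–128.

Melekopoglou, M., & Condon, A. (1994). On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, *6*, 188–192.

Minsky, M. (1967). *Computation: Finite and infinite machines*. Prentice-Hall.

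Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, *64*, 2354–2357.

Puterman, M. L., & Brumelle, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, *4*, 60–69.

van der Wal, J. (1978). Discounted Markov games: Generalized policy iteration method. *Journal of Optimization Theory and Applications*, *25*, 125–138.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, *94*, 103–114.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, *36*, 593–603.

Zhong, H., & Ye, Y. (2026). Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
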